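\documentclass[conference]{IEEEtran}
\usepackage{amsmath, amssymb, cite}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\snr}{\mathrm{snr}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Spatially Coupled Sparse Regression Codes:\\ A Short Analysis of Asymptotic State Evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hsieh, Rush and Venkataramanan showed that the asymptotic state evolution of a spatially coupled sparse regression code predicts successful decoding at any rate below the capacity of the Gaussian channel, provided that the coupling width, and then the coupling length, are taken large enough. Their result gives a sufficient width, a lower bound on the number of blocks decoded per iteration, and an upper bound on the number of iterations. We prove all three statements from one estimate of a harmonic sum and one counting argument, without distinguishing boundary blocks from interior ones. The proof also sharpens their lower bound, which turns out to be a tangent-line approximation of ours. A short derivation of the asymptotic recursion is included. Like the original result, ours concerns state evolution, and not the concentration of the decoder's error around it.
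\end{abstract}

\section{Introduction}

The additive white Gaussian noise channel adds independent $\mc{N}(0,\sigma^2)$ noise to each input symbol. When the inputs have average power at most $P$, its capacity is $\mc{C}=\frac12\ln(1+\snr)$ nats per channel use, where $\snr=P/\sigma^2$.

A sparse regression code (SPARC), as defined by Joseph and Barron \cite{jb12,jb14}, has codewords $A\beta$. Here $A$ is an $n\times ML$ matrix, and $\beta$ consists of $L$ sections of length $M$, each containing a single non-zero entry. The rate is thus $R=(L\ln M)/n$. With a suitable power allocation, these codes achieve capacity under approximate message passing (AMP) decoding \cite{rgv17}.

\emph{Spatial coupling} \cite{bsk15,bk17} is an alternative to power allocation in which $A$ is given a band structure. The error of AMP is then predicted, block by block, by a deterministic recursion called state evolution (SE). Barbier, Dia and Macris \cite{bdm16} analyzed this recursion with a potential function. Hsieh, Rush and Venkataramanan \cite{hrv18} instead let $M\to\infty$, so that each block is either decoded or undecoded. Their main result \cite[Prop.~1]{hrv18} gives a condition for a decoding wave to start from the two ends of the band, and bounds its speed from below. An exposition appears in \cite[Ch.~5]{vtb19}. A version for finite $M$, together with a proof that SE tracks the decoder, is in \cite{rhv21}. Related inductions on the position of the wave have been used for power-allocated base matrices \cite{glh23}, other channels \cite{lxh24} and other decoders \cite{liu25}.

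In this paper we give a simpler proof of \cite[Prop.~1]{hrv18}. We do not treat the extensions just mentioned. All limits are taken as $M\to\infty$ with the base matrix, the rate and the noise variance fixed.

\subsection{Structure of the paper and main contributions}

Sections \ref{sec:code} and \ref{sec:se} define the code and its state evolution. Section \ref{sec:asymp} derives the asymptotic recursion, and Section \ref{sec:main} states and proves the main result, Proposition \ref{prop:main}. Section \ref{sec:num} gives a numerical example. The proofs use no result from the works cited above.

The proof in \cite{hrv18} divides the rows of the base matrix into three ranges and orders the columns by how easily they decode. It makes one integral estimate to start the wave and a second to bound its speed. It then carries a three-case bound on the noise profile through an induction. We replace these steps by two observations.
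\begin{itemize}
\item \emph{Row $r$ meets at most $r$ columns.} With this crude bound, the estimate that \cite[Eq.~(35)]{hrv18} makes for the first column works for every column. The starting condition and the speed bound become a single inequality, and the speed bound improves.
\item \emph{The $k$th remaining column is never harder to decode than column $k$ was at the outset.} The idea of reducing later iterations to the first one is from \cite{hrv18}. We carry it out by renumbering the remaining columns, which requires no knowledge of the shape or position of the wave.
\end{itemize}

\emph{Notation}: We write $[k]=\{1,\ldots,k\}$. An \emph{interval} is a set of consecutive integers, $|B|$ is the size of a set $B$, and $\mathbf{1}\{\cdot\}$ is the indicator of a condition.

\section{Spatially coupled SPARC construction}\label{sec:code}

A \emph{base matrix} is a non-negative $L_R\times L_C$ matrix $W$ with average entry $P$ and no zero column. The design matrix $A$ is split into $L_R\times L_C$ blocks of equal size. Its entries are independent, and those in block $(r,c)$ have law $\mc{N}(0,W_{rc}/L)$. The non-zero entries of $\beta$ equal $1$, and each column of $W$ corresponds to a block of $L/L_C$ sections of $\beta$. From now on, ``row'' and ``column'' refer to $W$.

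\begin{defi}[\cite{lmp17,hrv18}]
Let $\omega\ge1$ and $\Lambda\ge2\omega-1$ be integers. The $(\omega,\Lambda)$ base matrix has $L_C=\Lambda$, $L_R=\Lambda+\omega-1$ and
\begin{equation}\label{eq:W}
W_{rc}=\frac{PL_R}{\omega}\,\mathbf{1}\{r-\omega<c\le r\}.
\end{equation}
For this matrix we set $\kappa=L_R/L_C=(\Lambda+\omega-1)/\Lambda$.
\end{defi}

\section{State evolution for the AMP decoder}\label{sec:se}

We need only the SE recursion, and refer to \cite[Sec.~III]{hrv18} for the decoder itself. Fix $R,\sigma^2>0$. For $\psi\in[0,1]^{L_C}$ and $c\in[L_C]$, let
\begin{equation}\label{eq:nu}
\nu_c(\psi)=\frac{1}{RL_R}\sum_{r=1}^{L_R}
\frac{W_{rc}}{\sigma^2+\frac{1}{L_C}\sum_{d=1}^{L_C}W_{rd}\psi_d}.
\end{equation}
This function is positive, continuous, and non-increasing in each coordinate of $\psi$. For $\nu>0$ and $M\ge2$, put $b=\sqrt{\nu\ln M}$ and
\begin{equation}\label{eq:E}
\mc{E}_M(\nu)=\E\left[\frac{e^{bU_1}}{e^{bU_1}+e^{-b^2}\sum_{j=2}^Me^{bU_j}}\right],
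\end{equation}
where $U_1,\ldots,U_M$ are independent standard Gaussians. State evolution is the recursion
\begin{equation}\label{eq:se}
\psi_c^0=1,\qquad \psi_c^{t+1}=1-\mc{E}_M\big(\nu_c(\psi^t)\big).
\end{equation}
This is \cite[Eqs.~(18)--(21)]{hrv18} with the intermediate variables eliminated. The number $\psi_c^t$ is the predicted mean squared error per section in block $c$ after $t$ iterations.

\section{Predicted performance of the AMP decoder}

\subsection{Asymptotic state evolution}\label{sec:asymp}

The asymptotic SE recursion of \cite{hrv18} is
\begin{equation}\label{eq:ase}
\bar\psi_c^0=1,\qquad \bar\psi_c^{t+1}=\mathbf{1}\{\nu_c(\bar\psi^t)\le2\}.
\end{equation}
The main result is a statement about \eqref{eq:ase}. Our first lemma is needed only to transfer it to \eqref{eq:se}.

\begin{lem}\label{lem:limit}
For every $M\ge2$,
\begin{align}
1-\mc{E}_M(\nu)&\le M^{-(\nu-2)^2/(8\nu)} &&\text{if }\nu>2,\label{eq:above}\\
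\mc{E}_M(\nu)&\le M^{-(1-\sqrt{\nu/2})^2} &&\text{if }0<\nu<2.\label{eq:below}
\end{align}
For any base matrix, $\limsup_{M\to\infty}\psi_c^t\le\bar\psi_c^t$ for all $c$ and $t$. If moreover $\nu_c(\bar\psi^u)\ne2$ for all $c$ and all $u<t$, then $\psi^t\to\bar\psi^t$.
\end{lem}

\begin{rem}
The threshold at $\nu=2$ is known: \cite{hrv18} obtains it from \cite[App.~B]{rgv17}, and \cite[Lemma~4.1]{rhv21} gives polynomial rates. The proof below uses the classical fractional-moment methods of Gallager \cite{gal65} and Arimoto \cite{ari73}.
\end{rem}

\begin{IEEEproof}
Let $V_j=e^{bU_j-b^2/2}$ and $Y=\sum_{j=2}^MV_j$. Then $\E[V_j^x]=M^{\nu x(x-1)/2}$ for real $x$, and
\[
\mc{E}_M(\nu)=\E\big[V_1/(V_1+M^{-\nu}Y)\big].
\]
Let $\theta\in(0,1)$. Since $x/(1+x)\le x^\theta$ for $x\ge0$, independence and Jensen's inequality give
\[
1-\mc{E}_M(\nu)\le M^{-\nu\theta}(\E Y)^\theta\,\E[V_1^{-\theta}]
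\le M^{\theta(\nu\theta-\nu+2)/2}.
\]
Taking $\theta=(\nu-2)/(2\nu)$ proves \eqref{eq:above}.

Next let $Q=V_1/(V_1+Y)$. Then $0\le Q\le1$, and $\E Q=1/M$ by symmetry. The Gaussian shift identity $\E f(U_1+b)=\E[V_1f(U_1)]$ shows that $\mc{E}_M(\nu)=\E[V_1Q]$. By H\"older's inequality and $Q^{1/(1-\theta)}\le Q$,
\[
\mc{E}_M(\nu)\le\big(\E[V_1^{1/\theta}]\big)^\theta(\E Q)^{1-\theta}
=M^{(1-\theta)(\frac{\nu}{2\theta}-1)}.
\]
Taking $\theta=\sqrt{\nu/2}$ proves \eqref{eq:below}.

The limits follow by induction on $t$. If $\limsup\psi^t\le\bar\psi^t$ coordinatewise, then $\liminf\nu_c(\psi^t)\ge\nu_c(\bar\psi^t)$, because $\nu_c$ is continuous and non-increasing. When $\nu_c(\bar\psi^t)>2$, \eqref{eq:above} gives $\psi_c^{t+1}\to0$. Otherwise $\psi_c^{t+1}\le1=\bar\psi_c^{t+1}$. Likewise, if $\psi^t\to\bar\psi^t$ and $\nu_c(\bar\psi^t)\ne2$, then \eqref{eq:above} or \eqref{eq:below} gives $\psi_c^{t+1}\to\bar\psi_c^{t+1}$.
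\end{IEEEproof}

Call column $c$ \emph{decoded} after iteration $t$ if $\bar\psi_c^t=0$, and let $B_t=\{c:\bar\psi_c^t=1\}$ be the set of remaining columns. For an $(\omega,\Lambda)$ base matrix and $B\subseteq[\Lambda]$, define
\begin{equation}\label{eq:F}
F_c(B)=\sum_{I\ni c}\frac{1}{a+|B\cap I|},\qquad a=\frac{\omega}{\kappa\,\snr},
\end{equation}
where $I$ runs over the $\omega$ intervals of size $\omega$ in $\mathbb{Z}$ that contain $c$.

\begin{lem}\label{lem:sets}
For an $(\omega,\Lambda)$ base matrix, $B_0=[\Lambda]$ and
\begin{equation}\label{eq:B}
B_{t+1}=\{c\in[\Lambda]:F_c(B_t)\le2R\kappa\}.
\end{equation}
Each $B_t$ is symmetric under $c\mapsto\Lambda+1-c$, and $B_{t+1}\subseteq B_t$.
\end{lem}

\begin{IEEEproof}
Identify row $r$ with $I=\{r-\omega+1,\ldots,r\}$. By \eqref{eq:W}, its denominator in \eqref{eq:nu} at $\psi=\bar\psi^t$ is $\frac{\kappa P}{\omega}(a+|B_t\cap I|)$. Hence $\nu_c(\bar\psi^t)=F_c(B_t)/(R\kappa)$, which gives \eqref{eq:B}. The update \eqref{eq:B} commutes with the reflection and preserves inclusion. The other claims follow because $B_0$ is symmetric and contains $B_1$.
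\end{IEEEproof}

\subsection{Analysis of the decoding progression}\label{sec:main}

Let $c^*$ be the largest $k\in\{0,\ldots,\lceil\Lambda/2\rceil\}$ such that the first $k$ and the last $k$ columns are decoded after iteration $1$. Put
\begin{equation}\label{eq:gamma}
s=\kappa\,\snr,\qquad \gamma=\frac{1}{e^{2R\kappa}-1}-\frac1s.
\end{equation}

\begin{prop}\label{prop:main}
Take an $(\omega,\Lambda)$ base matrix and a rate $0<R<\frac{1}{2\kappa}\ln(1+s)$, so that $\gamma>0$. If $\omega\ge1/\gamma$, then the asymptotic recursion \eqref{eq:ase} has the following properties.
\begin{enumerate}
\item Decoding starts, that is, $c^*\ge1$.
\item More precisely,
\begin{align}
c^*&\ge\min\big\{\lceil\Lambda/2\rceil,\ \lfloor\gamma\omega\rfloor\big\}\label{eq:new}\\
&\ge\min\big\{\omega-1,\ \lfloor\gamma_0\omega\rfloor\big\},\label{eq:old}
\end{align}
where $\gamma_0=\frac{1+s}{s^2}\,[\ln(1+s)-2R\kappa]$.
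\item Decoded columns stay decoded. Every iteration decodes at least $2c^*$ of the remaining columns, or all of them if fewer remain. Hence every column is decoded after $\lceil\Lambda/(2c^*)\rceil$ iterations.
\end{enumerate}
\end{prop}

\begin{rem}
Proposition~1 of \cite{hrv18} is this statement with the hypothesis $\omega>1/\gamma$ and with \eqref{eq:old} as the bound on $c^*$. As there, part 3 holds for the exact value of $c^*$, and not just for its lower bound.\footnote{The proof in \cite{hrv18} describes $c^*$ as the number of columns in the first half that decode in iteration $1$. This is the same number, since for $c\le\Lambda/2$ we have $F_c(B_0)-F_{c+1}(B_0)=\frac{1}{a+\min\{c,\omega\}}-\frac{1}{a+\min\{\Lambda-c,\omega\}}\ge0$. Our proof does not use this ordering.}
\end{rem}

\begin{rem}
The low-rate observation in \cite[Remark~5]{hrv18} is immediate from \eqref{eq:F}. We always have $F_c(B_0)\ge\omega/(a+\omega)=s/(1+s)$, so one iteration decodes everything if $R<\frac{\snr}{2(1+s)}$.
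\end{rem}

\begin{IEEEproof}[Proof of Proposition \ref{prop:main}]
1) and 2). An interval with right endpoint $r\ge1$ contains at most $r$ elements of $B_0$. So for every $k\in[\Lambda]$,
\begin{align}
F_k(B_0)\ge\sum_{r=k}^{k+\omega-1}\frac{1}{a+r}
&>\int_k^{k+\omega}\frac{dx}{a+x}\nonumber\\
&=\ln\Big(1+\frac{\omega}{a+k}\Big).\label{eq:key}
\end{align}
The last expression is at least $2R\kappa$ exactly when $k\le\gamma\omega$. By \eqref{eq:B} and symmetry, this proves \eqref{eq:new}. Part 1 follows since $\gamma\omega\ge1$.

The function $g(x)=1/(e^x-1)=\sum_{m\ge1}e^{-mx}$ is convex for $x>0$. Its tangent at $x_0=\ln(1+s)$ gives
\[
\gamma=g(2R\kappa)-g(x_0)\ge g'(x_0)(2R\kappa-x_0)=\gamma_0.
\]
As $\lceil\Lambda/2\rceil\ge\omega$, this proves \eqref{eq:old}.

3) Renumber the elements of $B_t$ as $1,2,\ldots,|B_t|$ in increasing order, and suppose that column $c$ receives the number $k$. Renumbering preserves order and does not increase distances. For any interval $I\ni c$, it therefore maps $B_t\cap I$ injectively into $B_0\cap(I+k-c)$. As $I$ runs over the intervals of size $\omega$ containing $c$, the translate $I+k-c$ runs over those containing $k$. Hence
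\begin{equation}\label{eq:rank}
F_c(B_t)\ge F_k(B_0).
\end{equation}
For $k\le c^*$, the right side exceeds $2R\kappa$ by the definition of $c^*$. So iteration $t+1$ decodes every column among the $c^*$ leftmost in $B_t$ and, by symmetry, every column among the $c^*$ rightmost. Since $B_{t+1}\subseteq B_t$, we obtain $|B_{t+1}|\le\max\{|B_t|-2c^*,0\}$.
\end{IEEEproof}

We finish with an explicit form of the conclusion that SE predicts success at all rates below capacity \cite[Remark~4]{hrv18}.

\begin{cor}
Let $0<R<\mc{C}$. Choose integers $\omega\ge\snr/(1-R/\mc{C})$ and $\Lambda\ge2\omega-1$, with $\Lambda$ large enough that $\kappa\le\mc{C}/R$. Then Proposition \ref{prop:main} applies to the $(\omega,\Lambda)$ base matrix. With $T=\lceil\Lambda/(2c^*)\rceil$, the recursion \eqref{eq:se} satisfies $\lim_{M\to\infty}\psi_c^T=0$ for every $c\in[\Lambda]$.
\end{cor}

\begin{IEEEproof}
Since $R\kappa\le\mc{C}$, convexity of the exponential gives $e^{2R\kappa}-1\le(R\kappa/\mc{C})(e^{2\mc{C}}-1)=sR/\mc{C}$. Thus
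\[
\gamma\ge\frac{\mc{C}/R-1}{\kappa\,\snr}\ge\frac{1-R/\mc{C}}{\snr}\ge\frac1\omega.
\]
In particular $\gamma>0$, which is equivalent to the rate condition of the proposition. So $\bar\psi^T=0$, and Lemma \ref{lem:limit} gives $\psi^T\to0$.
\end{IEEEproof}

\section{Numerical example}\label{sec:num}

Take $\snr=15$, so that $\mc{C}=2$ bits, and let $R=1$ bit and $(\omega,\Lambda)=(51,320)$. Then $\kappa=37/32$, $\gamma\approx0.194$ and $\gamma_0\approx0.080$. The bound \eqref{eq:old} from \cite{hrv18} gives $c^*\ge4$, and hence at most $40$ iterations of the asymptotic recursion. The bound \eqref{eq:new} gives $c^*\ge9$ and at most $18$ iterations. Because $\gamma_0$ is the tangent approximation of $\gamma$, the ratio $\gamma/\gamma_0$ tends to $1$ as $R$ increases to $\frac{1}{2\kappa}\ln(1+s)$.

\begin{thebibliography}{99}

\bibitem{jb12}
A.~Joseph and A.~R. Barron, ``Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, pp.~2541--2557, 2012.

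\bibitem{jb14}
A.~Joseph and A.~R. Barron, ``Fast sparse superposition codes have near exponential error probability for $R<\mc{C}$,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, pp.~919--942, 2014.

\bibitem{rgv17}
C.~Rush, A.~Greig, and R.~Venkataramanan, ``Capacity-achieving sparse superposition codes via approximate message passing decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, pp.~1476--1500, 2017.

\bibitem{bsk15}
J.~Barbier, C.~Sch\"ulke, and F.~Krzakala, ``Approximate message-passing with spatially coupled structured operators, with applications to compressed sensing and sparse superposition codes,'' \emph{J. Stat. Mech.}, P05013, 2015.

\bibitem{bk17}
J.~Barbier and F.~Krzakala, ``Approximate message-passing decoder and capacity achieving sparse superposition codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, pp.~4894--4927, 2017.

\bibitem{bdm16}
J.~Barbier, M.~Dia, and N.~Macris, ``Proof of threshold saturation for spatially coupled sparse superposition codes,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2016.

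\bibitem{hrv18}
K.~Hsieh, C.~Rush, and R.~Venkataramanan, ``Spatially coupled sparse regression codes: Design and state evolution analysis,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, pp.~1016--1020, 2018. Numbering refers to arXiv:1801.01796.

\bibitem{vtb19}
R.~Venkataramanan, S.~Tatikonda, and A.~Barron, ``Sparse regression codes,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~15, pp.~1--195, 2019.

\bibitem{rhv21}
C.~Rush, K.~Hsieh, and R.~Venkataramanan, ``Capacity-achieving spatially coupled sparse superposition codes with AMP decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, pp.~4446--4484, 2021. Numbering refers to arXiv:2002.07844.

\bibitem{glh23}
N.~Guo, S.~Liang, and W.~Han, ``Power allocation for the base matrix of spatially coupled sparse regression codes,'' arXiv:2305.07865, 2023.

\bibitem{lxh24}
Y.~Liu, Y.~Xu, and T.~Hou, ``The error probability of spatially coupled sparse regression codes over memoryless channels,'' arXiv:2409.05745, 2024.

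\bibitem{liu25}
Y.~Liu, T.~Fu, J.~Fan, P.~Niu, C.~Deng, and Z.~Huang, ``Capacity-achieving sparse superposition codes with spatially coupled VAMP decoder,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2025. arXiv:2504.13601.

\bibitem{lmp17}
S.~Liang, J.~Ma, and L.~Ping, ``Clipping can improve the performance of spatially coupled sparse superposition codes,'' \emph{IEEE Commun. Letters}, vol.~21, pp.~2578--2581, 2017.

\bibitem{gal65}
R.~G. Gallager, ``A simple derivation of the coding theorem and some applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, pp.~3--18, 1965.

\bibitem{ari73}
S.~Arimoto, ``On the converse to the coding theorem for discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, pp.~357--359, 1973.

\end{thebibliography}

\end{document}
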